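# Residual-based extreme quantile estimation without extrapolation in noncausal autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider residual-based estimation of the dynamic quantile, at level $1-p_n$ with $np_n$ bounded, of an autoregression having $s\ge1$ roots inside the unit disk. The innovation density is assumed to have a logarithm with two bounded derivatives and to lie between two multiples of $(1+|u|)^{-\alpha-1}$, where $\alpha>2$. It need not be regularly varying. In a causal model, such quantiles cannot be reached without extrapolating a tail model. We show that here, under a condition on the roots that holds for almost every coefficient vector, they can be estimated uniformly consistently if and only if $n^{s+1}p_n\to\infty$. The minimax relative error is then of exact order
$$(np_n^{\alpha/\kappa})^{-1/2}+(n^{s+1}p_n)^{-1/2},\qquad \kappa=(s+1)(\alpha+1)-1 .$$
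The lower bound holds even for known coefficients. The upper bound is attained by a conditional residual bootstrap, which needs only a $\sqrt n$-consistent estimator of the coefficients.

**MSC 2020 subject classifications:** 62G32, 62M10, 62C20

**Keywords:** Dynamic extreme quantiles, heavy tails, minimax rates, noncausal autoregression, residuals

## 1 Introduction

**Background** A standard way of forecasting an extreme quantile of a time series is to fit a model, estimate an extreme quantile of the innovations from the residuals, and add back the fitted location (McNeil and Frey, 2000; Girard et al., 2021). Oesting and Stupfler (2025, Corollary 4.5) justify this method in causal and invertible ARMA models under a second-order regular variation condition. When the exceedance probability $p_n$ is of order $1/n$ or less, too few residuals exceed the target, and the extrapolation formula of Weissman (1978) has to be used.

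Causality is what makes the next innovation independent of the past. It cannot be checked from autocorrelations (Brockwell and Davis, 1991, Section 3.5), and heavy-tailed noncausal autoregressions are widely used to model speculative bubbles. With stable innovations of index $\alpha$, these processes have conditional moments of every order below $2\alpha+1$ (Gouriéroux and Zakoïan, 2017; Fries and Zakoïan, 2019; Fries, 2022). The innovation quantile is therefore the wrong target. Their predictive densities can be approximated by simulation or from the sample (Lanne et al., 2012; Gouriéroux and Jasiak, 2016), and by neural networks (Dumitrescu et al., 2026). We know of no rate of convergence at extreme levels for these methods, and of no lower bound. This leads to the following question.

*In a noncausal autoregression, how far into the predictive tail can $n$ residuals reach without extrapolation, and how accurately?*

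**Contribution of the paper** We answer this question for innovations with finite variance and power-type densities, under a generic condition on the $s$ noncausal roots. The boundary between intermediate and extreme levels moves from $1/n$ to $1/n^{s+1}$, and we find the minimax rate on the whole range in between. Thus a quantile that is exceeded with probability $1/n$, or far less, is estimable at a polynomial rate with no regular variation assumption. The estimator does not use $\alpha$ and involves no choice of an intermediate sequence.

The reason is that the past fixes $s$ linear combinations of the future innovations. The next innovation can then only be large if $s$ later ones compensate for it. This coincidence is very rare, but each of its $s+1$ ingredients is common enough to be seen in the sample. Recombining the residuals produces of the order of $n^{s+1}p_n$ such coincidences. The lower bound shows that no other method extracts more information.

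We use several known ideas. The decay of a heavy-tailed multivariate law in a given direction is governed by the number of large jumps needed to get there; see Watanabe (2007) and Palö Forsström and Steif (2020) for stable laws. Convolving residual distributions improves density estimation for linear processes (Schick and Wefelmeyer, 2007). Random sign perturbations give lower bounds for integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). We discretize the preliminary estimator in the manner of Le Cam, as Kreiss (1987) does for ARMA models.

Section 2 describes the model. Section 3 contains the main results and Section 4 gives examples. All proofs are in the Appendix.

## 2 Model setting and assumptions

We observe $Y_1,\dots,Y_n$ from the stationary solution of
$$P(L)Y_t=\varepsilon_t,\qquad P(z)=1-\phi_1z-\dots-\phi_dz^d,\quad\phi_d\ne0,$$
where $L$ is the lag operator and the $\varepsilon_t$ are i.i.d. with density $f$. The polynomial $P$ has no root on the unit circle, and has $s\ge1$ roots $\lambda_1,\dots,\lambda_s$ inside it. Write $P=P_{\rm in}P_{\rm out}$, with
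$$P_{\rm in}(z)=\prod_{i=1}^s(1-z/\lambda_i)=\sum_{j=0}^s\pi_jz^j .$$
Our first condition defines a class of densities. Here $\alpha>2$ and $H>1$.

**$\mathcal C(\alpha,H)$** The density $f$ is twice continuously differentiable and, for all $u\in\mathbb R$,
$$H^{-1}\le(1+|u|)^{\alpha+1}f(u)\le H,\qquad|(\log f)'(u)|\le H,\qquad|(\log f)''(u)|\le H .$$

The class contains the Student density with $\alpha$ degrees of freedom when $H$ is large. It also contains densities whose tail constant oscillates forever, so it offers no basis for extrapolation. Throughout, $f$ may vary with $n$ within the class, which amounts to making all statements uniform over $\mathcal C(\alpha,H)$.

Our second condition excludes near-cancellations between powers of the roots. For integers $0\le a_1<\dots<a_s$, let $m(\mathbf a)=\max_\sigma\prod_i|\lambda_i|^{a_{\sigma(i)}}$, the maximum being over permutations.

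**$\mathcal D$** The $\lambda_i$ are distinct, and there are $c,C>0$ such that, for all such $\mathbf a$,
$$\big|\det(\lambda_i^{a_j})_{i,j}\big|\ge c\,(1+a_s)^{-C}m(\mathbf a).$$

This is automatic for $s=1$, and it holds for almost every $P$ by Proposition 3.2.

We now identify the target. Let $v_a\in\mathbb R^s$ be the coefficient vector of the remainder of $z^a$ modulo $P_{\rm in}$, so that $v_0,\dots,v_{s-1}$ is the standard basis. With $U_t=P_{\rm out}(L)Y_t$, define
$$Z_n=\sum_{l=0}^{s-1}\Big(\sum_{j=l+1}^s\pi_jU_{n+1+l-j}\Big)v_l .\tag{2.1}$$
This is a linear function of the last $d$ observations. Since $P_{\rm in}(L)U_t=\varepsilon_t$, we have, for $|z|<1$,
$$\sum_{a\ge0}\varepsilon_{n+1+a}z^a=P_{\rm in}(z)\sum_{a\ge0}U_{n+1+a}z^a+\sum_{l=0}^{s-1}z^l\sum_{j=l+1}^s\pi_jU_{n+1+l-j}.$$
Evaluating at the $\lambda_i$ gives
$$Z_n=\sum_{a\ge0}\varepsilon_{n+1+a}v_a .\tag{2.2}$$

The map $(U_{n-s+1},\dots,U_n)\mapsto Z_n$ is triangular and invertible, and the filter $P_{\rm out}(L)$ has a causal inverse. Hence $\mathcal F_n=\sigma(Y_t,t\le n)$ is generated by $Z_n$ and $(\varepsilon_t)_{t\le n}$. By (2.2), the latter sequence is independent of $(\varepsilon_{n+1},Z_n)$. Put
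$$\Psi_f(y|x)=\mathbb P(\varepsilon_{n+1}>y\mid Z_n=x),$$
and let $Q_f(p|x)$ be the solution $y$ of $\Psi_f(y|x)=p$. The dynamic quantile of $Y_{n+1}$ given $\mathcal F_n$ is then
$$q_n=q_{Y_{n+1}}(1-p_n|\mathcal F_n)=\mu_n+Q_f(p_n|Z_n),\qquad\mu_n=\sum_{j=1}^d\phi_jY_{n+1-j}.$$

## 3 Main results

### 3.1 Size of the dynamic extreme quantile

Set $\kappa=(s+1)(\alpha+1)-1$. We first need the order of magnitude of the target.

**Proposition 3.1** (Order of the predictive tail). *Assume $\mathcal C(\alpha,H)$ and $\mathcal D$, and fix $R>0$. Uniformly in $\|x\|\le R$ and $y\ge1$,*
$$-\partial_y\Psi_f(y|x)\asymp y^{-\kappa-1}.$$
*In particular, $Q_f(p|x)\asymp p^{-1/\kappa}$ as $p\downarrow0$.*

The unconditional quantile of $\varepsilon_t$ is of order $p^{-1/\alpha}$. The causal forecasting formula therefore overshoots by a power of $1/p$, even if $P$ and $f$ are known.

### 3.2 Estimation beyond the level $1/n$

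The estimator is built in three steps.

1. Round a preliminary estimator of $(\phi_1,\dots,\phi_d)$ to the grid $n^{-1/2}\mathbb Z^d$, and call the resulting polynomial $\widehat P$. From $\widehat P$, compute the vectors $\widehat v_a$, the location $\widehat\mu_n$ and the residuals $\widehat\varepsilon_t=\widehat P(L)Y_t$, $d<t\le n$. Compute also the vector (2.1), and round it to a point $\widehat Z_n$ of the grid of mesh $n^{-1/2}$.

2. Let $M=\lceil\log^2n\rceil$. Take disjoint deterministic blocks of residuals, indexed by $a=0,\dots,M$, of sizes $n_a=\lfloor n/(4(a+1)^2)\rfloor$. Under $\mathbb P^*$, draw $\varepsilon_a^*$ uniformly from block $a$, independently over $a$.

3. Set
$$\widehat\Psi(y)=\mathbb P^*\Big(\varepsilon_0^*>y\ \Big|\ \Big\|\sum_{a=0}^M\varepsilon_a^*\widehat v_a-\widehat Z_n\Big\|_\infty\le n^{-1/2}\Big),\qquad\widehat q_n=\widehat\mu_n+\inf\{y:\widehat\Psi(y)\le p_n\}.$$

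Put $\widehat q_n=0$ if one of these quantities is undefined. The infimum is one of the observed residuals, so nothing is extrapolated. Let
$$r_n=(np_n^{\alpha/\kappa})^{-1/2}+(n^{s+1}p_n)^{-1/2}.$$
Since $\alpha/\kappa<1/(s+1)$, we have $r_n\to0$ if and only if $n^{s+1}p_n\to\infty$.

**Theorem 3.1** (Rate of the residual-based estimator). *Assume $\mathcal C(\alpha,H)$ with $\alpha>2$, and $\mathcal D$. Suppose that the preliminary estimator is $\sqrt n$-consistent, that $np_n=O(1)$ and that $n^{s+1}p_n\to\infty$. Then*
$$\widehat q_n/q_n-1=O_{\mathbb P}(r_n).$$

Estimators converging at rate $\sqrt n$ in noncausal models are studied, under their own regularity conditions, by Breidt et al. (1991) and Wu and Davis (2010). We take one as given, as Oesting and Stupfler (2025) do in the causal case.

**Theorem 3.2** (Minimax lower bound). *Assume $\mathcal D$, $\alpha>2$ and $np_n=O(1)$. Let $H$ be so large that $\mathcal C(\alpha,H/2)$ contains the Student density with $\alpha$ degrees of freedom. There is $c>0$ such that every sequence of estimators $\widetilde q_n$ based on $Y_1,\dots,Y_n$, even with $P$, $\alpha$ and $H$ known, satisfies*
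$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal C(\alpha,H)}\mathbb P_f\big(|\widetilde q_n/q_n-1|>c\min(1,r_n)\big)\ge1/3 .$$

The two theorems give the following dichotomy.

**Corollary 3.1** (Boundary of estimability). *Work under the conditions of Theorem 3.2. Suppose that $P$ is known, or is estimable at rate $\sqrt n$ uniformly over $\mathcal C(\alpha,H)$. Then $q_n$ has a uniformly relatively consistent estimator if and only if $n^{s+1}p_n\to\infty$. In that case the minimax rate is $r_n$.*

**Remark 3.1** (Interpretation of the two terms). The quantity $np_n^{\alpha/\kappa}$ is the order of the number of residuals exceeding the target. It plays the role of the effective sample size $k$ of extreme value theory. The quantity $n^{s+1}p_n$ is the order of the number of $(s+1)$-tuples of residuals of that size which compensate each other. The first term of $r_n$ dominates down to $p_n=n^{-\kappa/(\alpha+1)}$, and the second one below that level. Formally setting $s=0$ gives the familiar rate $(np_n)^{-1/2}$.

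**Remark 3.2** (Scope). We obtain rates, not limit distributions, and we do not treat infinite variance or moving average terms. The second term of the lower bound uses densities that oscillate on the unit scale far in the tail. It does not rule out reaching further under a stronger tail model.

### 3.3 Checking condition $\mathcal D$

**Proposition 3.2** (Sufficient conditions for $\mathcal D$). *Condition $\mathcal D$ holds if the $\lambda_i$ are distinct, real and of the same sign. It also holds for Lebesgue-almost every $(\phi_1,\dots,\phi_d)$ such that $s\ge1$.*

Some such condition is needed. The seasonal model $Y_t=\phi Y_{t-s}+\varepsilon_t$, with $|\phi|>1$ and $s\ge2$, splits into independent autoregressions of order one. Its predictive tail exponent is therefore $2\alpha+1$ rather than $\kappa$.

## 4 Applications to low-order models

**One noncausal root** Here $\mathcal D$ always holds, $\kappa=2\alpha+1$, and the boundary is $p_n=n^{-2}$. Take $\alpha=5$, which corresponds to the extreme value index $0.2$. At $p_n\asymp1/n$ the minimax rate is $n^{-3/11}$. The second term of $r_n$ takes over at $p_n=n^{-11/6}$.

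**Two noncausal roots** Condition $\mathcal D$ holds for real roots with different moduli. For complex roots with arguments $\pm\theta$, it states that $|\sin(a\theta)|\ge ca^{-C}$ for all $a\ge1$. Under this condition, $\kappa=3\alpha+2$ and the boundary is $p_n=n^{-3}$. For $\alpha=5$ and $p_n\asymp1/n$, the minimax rate is $n^{-6/17}$.

## Appendix A Proofs

Positive constants $c,C$ may change from line to line. They depend only on $P,\alpha,H$ and on the fixed constants $R$ and $A$ below.

### A.1 Preliminary results

Relabel the innovations as $\varepsilon_0,\varepsilon_1,\dots$, and set $Z^M=\sum_{a=0}^M\varepsilon_av_a$ for $M>2s$. Let $\vartheta=\max_i|\lambda_i|$. A fixed invertible linear map sends $v_a$ to $(\lambda_i^a)_i$. Hence $\|v_a\|\asymp\vartheta^a$, and $\det(v_{a_1},\dots,v_{a_s})$ is a constant multiple of the determinant in $\mathcal D$. The latter is at most $s!\,m(\mathbf a)$ in modulus.

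Call a polynomial $P'$ *nearby* if $\|P'-P\|\le An^{-1/2}$. Its roots inside the disk are within $O(n^{-1/2})$ of the $\lambda_i$. For exponents at most $M=\lceil\log^2n\rceil$, each term of the determinant in $\mathcal D$ therefore changes by a relative amount $O(Mn^{-1/2})$. For large $n$, the facts above and $\mathcal D$ thus hold for $P'$, with uniform constants, for these exponents. **Lemmas A.1 and A.2 consequently apply to $P$ with any $M$, and to nearby polynomials with $M=\lceil\log^2n\rceil$.**

For a subset $J\subset\{1,\dots,M\}$ of size $s$, write $N=\max J$ and $V_J=(v_j)_{j\in J}$. This matrix is invertible by $\mathcal D$. Let $(u_j)_{j\in J}$ be the dual basis, and put $D_j=\|u_j\|$ and $\beta_j=\langle u_j,v_0\rangle$. Thus $1/D_j$ is the distance from $v_j$ to $\operatorname{span}v_{J\setminus j}$, and $|\beta_j|/D_j$ is the distance from $v_0$ to this hyperplane.

**Lemma A.1.** *We have*
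$$D_j\ge c\vartheta^{-j},\qquad|\det V_J|^{-1}\le\prod_{j\in J}D_j,\qquad|\beta_j|\ge cN^{-C}D_j .$$
*In particular, $\sum_JN^{b}\prod_{j\in J}D_j^{-b'}$ is bounded uniformly in $M$, for any fixed $b,b'>0$.*

*Proof.* The first bound follows from $\langle u_j,v_j\rangle=1$, and the second is Hadamard's inequality for the dual basis. With $I=J\setminus\{j\}$,
$$\frac{|\beta_j|}{D_j}=\frac{|\det(v_0,v_I)|}{\big(\sum_{k=0}^{s-1}\det(v_k,v_I)^2\big)^{1/2}} .$$
The numerator is at least $cN^{-C}m(\{0\}\cup I)$. Each determinant in the denominator is at most $Cm(\{0\}\cup I)$ in modulus, since increasing an exponent decreases $m$. This proves the third bound. For the last claim, there are at most $N^s$ sets with maximum $N$, and $\prod_JD_j^{-1}\le C\vartheta^N$. ∎

We locate the large innovations by a maximal volume argument, as in the classical construction of Auerbach bases. Put $\omega_j=j^2\max(1,|\varepsilon_j|)$. Let $J^*$ maximize $|\det V_J|\prod_{j\in J}\omega_j$, with ties broken in a fixed order. Write $\varepsilon_S=(\varepsilon_a)_{a\in S}$, and set
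$$b_0(y)=y^{-\kappa},\qquad b_l(y)=y^{-(s+1-l)(\alpha+1)}\quad(1\le l\le s+1).$$

**Lemma A.2.** *Let $\varepsilon_0,\dots,\varepsilon_M$ be independent, with possibly different densities in $\mathcal C(\alpha,H)$. Let $\Omega$ be a Borel subset of $\{\|x\|\le R\}$, with Lebesgue measure $|\Omega|$. Let $y\ge1$, and let $S\subset\{0,\dots,M\}$ satisfy $|S|\le M-2s$.*

*(i) We have*
$$\mathbb P\big(J^*=J,\ Z^M\in\Omega\mid(\varepsilon_a)_{a\notin J}\big)\le CN^C|\varepsilon_0|^{-s(\alpha+1)}|\Omega|\prod_{j\in J}D_j^{-\alpha}.$$

*(ii) With $l=|S\cap(\{0\}\cup J)|$,*
$$\mathbb P(J^*=J,\ \varepsilon_0>y,\ Z^M\in\Omega\mid\varepsilon_S)\le C^{|S|+1}N^Cb_l(y)|\Omega| .$$

*(iii) We have $\mathbb P(Z^M\in\Omega\mid\varepsilon_S)\le C^{|S|+1}|\Omega|$.*

*Proof.* Suppose that $J^*=J$ and $\|Z^M\|\le R$. Replacing $j\in J$ by $k$ cannot increase the weighted volume, so Cramer's rule gives
$$\omega_k|\langle u_j,v_k\rangle|\le\omega_j\qquad(1\le k\le M).$$
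As $v_1,\dots,v_s$ is a basis, it follows that $D_j\le C\omega_j$. Moreover,
$$|\beta_j\varepsilon_0|=\Big|\langle u_j,Z^M\rangle-\sum_{k\ge1}\varepsilon_k\langle u_j,v_k\rangle\Big|\le RD_j+\omega_j\sum_{k\ge1}k^{-2}\le C\omega_j .$$
By Lemma A.1, the density $f_j$ of $\varepsilon_j$ therefore satisfies, on this event,
$$f_j(\varepsilon_j)\le CN^C(D_j|\varepsilon_0|)^{-\alpha-1}\qquad(j\in J).\tag{A.1}$$
Change variables from $\varepsilon_J$ to $Z^M$. The Jacobian factor is $|\det V_J|^{-1}\le\prod_JD_j$, which proves (i). Integrating (i) over $\varepsilon_0>y$ gives (ii) for $l=0$.

Now let $l\ge1$ and $T=(\{0\}\cup J)\setminus S$, so that $|T|=s+1-l\le s$. Gram–Schmidt orthogonalization, with $v_0$ taken last if $0\in T$, and Lemma A.1 show that the $|T|$-dimensional volume of $v_T$ satisfies
$$\operatorname{vol}(v_T)\ge cN^{-C}\prod_{j\in T\setminus\{0\}}D_j^{-1}.$$

Let $K$ consist of the first $s$ nonnegative integers outside $S\cup T$. They are at most $|S|+2s\le M$. By $\mathcal D$, the smallest singular value of $(v_k)_{k\in K}$ is at least $c^{|S|+1}$. Project these vectors onto the orthogonal complement of $v_T$ and apply the Cauchy–Binet formula. This yields $K'\subset K$, of size $s-|T|$, with
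$$|\det(v_T,v_{K'})|\ge c^{|S|+1}\operatorname{vol}(v_T).$$

Change variables from $\varepsilon_{T\cup K'}$ to $Z^M$, with all other innovations fixed. Bound the densities by (A.1) on $T\setminus\{0\}$, by $Hy^{-\alpha-1}$ at index $0$ if $0\in T$, and by $H$ on $K'$. Since $D_j\ge c$, this proves (ii). The same argument with $T=\emptyset$, and no restriction on the event, gives (iii). ∎

Return to i.i.d. innovations. For $y\in[-\infty,\infty)$, the measure $\mathbb P(\varepsilon_0>y,Z^M\in\cdot)$ has the continuous density
$$g_M(y,x)=|\det V|^{-1}\,\mathbb E\Big[\mathbb 1\{\varepsilon_0>y\}\prod_{j=1}^sf(e_j)\Big],\tag{A.2}$$
where
$$V=(v_1,\dots,v_s),\qquad e=V^{-1}\Big(x-\varepsilon_0v_0-\sum_{s<a\le M}\varepsilon_av_a\Big).$$
This formula also holds for $M=\infty$, and $\Psi_f(y|x)=g_\infty(y,x)/g_\infty(-\infty,x)$. Since $f$ and $\log f$ are Lipschitz,
$$|\log g_M(y,x)-\log g_M(y,x')|\le C\|x-x'\|,\qquad|g_\infty(y,x)-g_M(y,x)|\le C\vartheta^M.\tag{A.3}$$

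**Proof of Proposition 3.1.** The joint density of $(\varepsilon_0,Z^M)$ at $(t,x)$ is $f(t)|\det V|^{-1}\mathbb E\prod_jf(e_j)$, with $\varepsilon_0=t$ in the definition of $e$. It is continuous.

Let $t\ge1$ and $\|x\|\le R$. Summing Lemma A.2(i) over $J$ bounds this density by $Ct^{-\kappa-1}$. Conversely, $\sum_{a>s}|\varepsilon_a|\|v_a\|\le C$ with probability at least $1/2$, and then $|e_j|\le Ct$ for all $j$. This gives the lower bound $ct^{-\kappa-1}$. Similarly, $g_M(-\infty,x)\asymp1$.

These bounds are uniform in $M$, so they pass to the limit $M\to\infty$. For later use, we record that
$$g_M(y,x)\asymp y^{-\kappa},\qquad g_M(-\infty,x)\asymp1\qquad(y\ge1,\ \|x\|\le R).\tag{A.4}$$
∎

### A.2 Proof of Theorem 3.1

Let $M=\lceil\log^2n\rceil$, and consider levels $y\asymp p_n^{-1/\kappa}$. Both $y$ and $n$ are bounded by a power of the other, and
$$r_n^2\asymp y^\alpha/n+y^\kappa/n^{s+1}.$$

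In Steps 1 and 2, fix a nearby $P'$, with vectors $v'_a$, and a point $x'$ in a fixed ball. Put $\Omega=x'+[-n^{-1/2},n^{-1/2}]^s$ and
$$\Phi=|\Omega|^{-1}\mathbb 1\Big\{\varepsilon_0>y,\ \sum_{a=0}^M\varepsilon_av_a'\in\Omega\Big\}.$$
Suppose for now that the blocks contain i.i.d. variables with density $f$. Let $G(y)$ be the average of $\Phi$ over all choices of one variable from each block.

**Step 1: Variance.** Let $G_J(y)$ be the same average for $\Phi_J=\Phi\,\mathbb 1\{J^*=J\}$. The Hoeffding decomposition gives
$$\operatorname{Var}G_J(y)\le\sum_{S\ne\emptyset}\frac{\mathbb E\big[\mathbb E(\Phi_J|\varepsilon_S)^2\big]}{\prod_{a\in S}n_a}\le\mathbb E\Phi_J\sum_{S\ne\emptyset}\frac{\|\mathbb E(\Phi_J|\varepsilon_S)\|_\infty}{\prod_{a\in S}n_a}.$$
By Lemma A.2(i), $\mathbb E\Phi_J\le CN^C\vartheta^Ny^{-\kappa}$. By Lemma A.2(ii),
$$\|\mathbb E(\Phi_J|\varepsilon_S)\|_\infty\le C^{|S|+1}N^Cb_l(y).$$
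This bound remains true when $|S|>M-2s$, because then $\Phi\le n^{s/2}\le2^{|S|}y^{-\kappa}$ for large $n$.

Split $S$ into its parts inside and outside $\{0\}\cup J$. Each index inside contributes a factor at most $CN^2/n$. The nonempty subsets outside contribute in total at most
$$\prod_{a=0}^M(1+C/n_a)-1\le CM^3/n .$$
Therefore
$$y^{2\kappa}\operatorname{Var}G_J(y)\le CN^C\vartheta^N\Big(\frac{M^3}n+\sum_{l=1}^{s+1}\frac{y^{l(\alpha+1)-1}}{n^l}\Big)\le CN^C\vartheta^Nr_n^2 .$$
In the last inequality, the geometric sum is controlled by its first and last terms. Summing standard deviations over $J$, and using Lemma A.2(iii) in the same way for $y=-\infty$, we get
$$\operatorname{Var}G(y)\le Cy^{-2\kappa}r_n^2,\qquad\operatorname{Var}G(-\infty)\le CM^3/n\le Cr_n^2.\tag{A.5}$$

**Step 2: Bias.** Let $P_\tau=P+\tau(P'-P)$ for $\tau\in[0,1]$. Denote by $v_a(\tau)$, $Z^M_\tau$ and $g_{M,\tau}$ the corresponding objects. Since the roots $\lambda_i$ are simple,
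$$\|\partial_\tau v_a(\tau)\|\le Cn^{-1/2}(a+1)\vartheta^a\qquad(a\le M).$$
In (A.2), the vector $e$ is obtained by solving $\sum_a\varepsilon_av_a(\tau)=x$ for $\varepsilon_1,\dots,\varepsilon_s$. Differentiate this equation, use $|f'|\le Hf$, and change variables back. This gives
$$\int_\Omega|\partial_\tau g_{M,\tau}(y,x)|\,dx\le Cn^{-1/2}\,\mathbb E[W;\ \varepsilon_0>y,\ Z^M_\tau\in\Omega],\tag{A.6}$$
where $W=1+\sum_{a\le M}(a+1)\vartheta^a|\varepsilon_a|$.

Let $W_J$ be $W$ with the terms $a\in J$ removed. If $Z^M_\tau\in\Omega$, solving for $\varepsilon_J$ shows that $|\varepsilon_j|\le CD_jW_J$ for $j\in J$. Hence $W\le CNW_J\prod_JD_j$. By Lemma A.2(i), the expectation in (A.6) is at most
$$C|\Omega|\sum_JN^C\prod_{j\in J}D_j^{1-\alpha}\ \mathbb E\big[W_J\,\varepsilon_0^{-s(\alpha+1)};\ \varepsilon_0>y\big]\le C|\Omega|\,y^{1-\kappa}.$$
For $y=-\infty$, solving for $\varepsilon_1,\dots,\varepsilon_s$ bounds it directly by $C|\Omega|$.

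Now let $\|x-x'\|\le Cn^{-1/2}$. Integrating over $\tau$ and using (A.3) and (A.4), we obtain
$$\frac{\mathbb EG(y)}{g_\infty(y,x)}=1+O(yn^{-1/2}),\qquad\frac{\mathbb EG(-\infty)}{g_\infty(-\infty,x)}=1+O(n^{-1/2}).$$
Since $\alpha>2$, both errors are $O(r_n)$. By (A.5) and Chebyshev's inequality, for every sufficiently large fixed $B$ and all large $n$,
$$\mathbb P\Big(\Big|\frac{G(y)/G(-\infty)}{\Psi_f(y|x)}-1\Big|>Br_n\Big)\le\frac C{B^2}.\tag{A.7}$$

**Step 3: From i.i.d. variables to residuals.** Return to the original time indices. For a deterministic nearby $P'$, write
$$\varepsilon'_t=P'(L)Y_t=\varepsilon_t+\sum_{j\in\mathbb Z}\delta_j\varepsilon_{t-j},\qquad\sum_j|\delta_j|\le Cn^{-1/2}.$$
Let $\mathcal G$ be generated by the $\varepsilon_t$ with $t\notin(d,n]$. Given $\mathcal G$, the vector $\varepsilon'=(\varepsilon'_t)_{d<t\le n}$ is an affine image of $(\varepsilon_t)_{d<t\le n}$. Its linear part is $I+E$, where $E$ has diagonal entries $\delta_0$ and operator norm at most $Cn^{-1/2}$.

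The expected Kullback–Leibler divergence of the conditional law of $\varepsilon'$ from $f^{\otimes(n-d)}$ is thus
$$\sum_{t=d+1}^n\mathbb E[\log f(\varepsilon_t)-\log f(\varepsilon'_t)]-\log\det(I+E).$$
Put $\psi=f'/f$. We have $\mathbb E\psi(\varepsilon_t)=0$, $\mathbb E[\varepsilon_t\psi(\varepsilon_t)]=-1$ and $\mathbb E(\varepsilon'_t-\varepsilon_t)^2\le C/n$. By Taylor's formula, each summand equals $\delta_0+O(1/n)$. The power series of the logarithm gives $\log\det(I+E)=(n-d)\delta_0+O(1)$. The divergence is therefore bounded.

By (2.2), $Z_n$ is $\mathcal G$-measurable. So the law $\mathbb Q_1$ of $(\varepsilon',Z_n)$ has bounded divergence from $\mathbb Q_0=f^{\otimes(n-d)}\otimes\operatorname{Law}(Z_n)$. The data processing inequality yields, for every event $\mathcal A$,
$$\mathbb Q_1(\mathcal A)\le C/\log(1/\mathbb Q_0(\mathcal A)).\tag{A.8}$$

**Step 4: Conclusion.** Fix $\eta>0$. For suitable $A$ and $R$, the following hold with probability at least $1-\eta$ for large $n$:
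$$\|\widehat P-P\|\le An^{-1/2},\qquad\|Z_n\|\le R,\qquad\|\widehat Z_n-Z_n\|\le An^{-1/2}.$$
On this event, $\widehat P$ is one of a bounded number of deterministic grid polynomials $P'$. Likewise, $\widehat Z_n$ is one of a bounded number of grid points $x'$ determined by $Z_n$. For each such pair, $\widehat\Psi$ is the ratio $G(\cdot)/G(-\infty)$ computed from $\varepsilon'$.

Let $y_\pm=Q_f(p_n|Z_n)(1\pm B'r_n)$. By Proposition 3.1, if $B'$ is a large enough multiple of $B$, then for large $n$,
$$\Psi_f(y_+|Z_n)\le p_n(1-2Br_n),\qquad\Psi_f(y_-|Z_n)\ge p_n(1+2Br_n).$$
Apply (A.7) under $\mathbb Q_0$, conditionally on $Z_n$, at $x=Z_n$ and $y=y_\pm$. Transfer the bound by (A.8), and take a union over the pairs $(P',x')$. For large $B$, we obtain
$$\widehat\Psi(y_+)<p_n<\widehat\Psi(y_-)$$
with probability at least $1-2\eta$. As $\widehat\Psi$ is nonincreasing, $\widehat q_n-\widehat\mu_n$ then lies in $[y_-,y_+]$. Finally, $\mu_n=O_{\mathbb P}(1)$ and $\widehat\mu_n-\mu_n=O_{\mathbb P}(n^{-1/2})$, which completes the proof. ∎

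### A.3 Proof of Theorem 3.2

**Step 1: Reduction to i.i.d. data.** Let $Y^\circ$ be the process obtained by setting the innovations outside $(-n,2n]$ to zero. We claim that the laws of $(Y_1,\dots,Y_n)$ and $(Y_1^\circ,\dots,Y_n^\circ)$ are at total variation distance $o(1)$, uniformly in $f$.

Represent a unit innovation at time $t$ by $z^t$. An input $z^{n+1}P_{\rm in}(z)h(z)$, with $h$ a polynomial, produces the output $z^{n+1}h(z)/P_{\rm out}(z)$, which vanishes up to time $n$. So on $[1,n]$, an innovation at time $n+1+a$ has the same effect as innovations at times $n+1,\dots,n+s$ multiplied by the coordinates of $v_a$.

In the same way, reduce $z^{-a}$ modulo $z^{-(d-s)}P_{\rm out}(z)$, viewed as a polynomial in $1/z$. This replaces an innovation at time $-a$ by innovations at times $1-(d-s),\dots,0$, with coefficients that are exponentially small in $a$.

The deleted innovations thus act as an independent shift of $d$ retained ones, with exponentially small expected norm. Since $\int|f'|\le H$, the claim follows. It is therefore enough to bound total variation distances between samples of $3n$ innovations.

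**Step 2: Reduction to two priors.** Put $y=p_n^{-1/\kappa}\ge cn^{1/\kappa}$ and $M=\lceil\log^2y\rceil$. Choose $R$ so that $\mathbb P_f(\|Z_n\|>R)\le0.01$ throughout the class. By Proposition 3.1, there is $K>1$ such that, throughout the class and for $\|x\|\le R$,
$$\Psi_f(y/K|x)\ge4p_n,\qquad\Psi_f(Ky|x)\le p_n/4 .$$

Let $f_0$ be the Student density. We construct two priors $\Pi_0,\Pi_1$ on perturbations $\widetilde f$ of $f_0$, with
$$\|\widetilde f-f_0\|_1=O(y^{-\alpha}),\qquad f=\widetilde f\Big/\!\int\widetilde f\in\mathcal C(\alpha,H).$$
Define $g^{\widetilde f}_M$ by integrating in (A.2) against $\widetilde f$ in every coordinate. The normalization cancels in the ratio $g_M^{\widetilde f}(t,x)/g_M^{\widetilde f}(-\infty,x)$. By (A.3) and (A.4), this ratio equals $\Psi_f(t|x)$ up to a relative error smaller than any power of $1/y$, for $t\asymp y$.

Replacing one factor $\widetilde f$ by $f_0$ at a time, Lemma A.2(iii) gives
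$$g_M^{\widetilde f}(-\infty,x)=g_M^{f_0}(-\infty,x)+O(M\|\widetilde f-f_0\|_1).\tag{A.9}$$
Set
$$A_i(t,x)=\mathbb E_{\Pi_i}g_M^{\widetilde f}(t,x)\big/g_M^{f_0}(-\infty,x),\qquad i=0,1.$$
We shall find $\theta\asymp\min(1,r_n)$ and $c_1>0$, with $c_1\theta\le1$, for which the following hold uniformly in $t\in[y/K,Ky]$ and $\|x\|\le R$.

- **(a)** $A_1(t,x)\ge(1+c_1\theta)A_0(t,x)$.
- **(b)** Under $\Pi_i$, $\Psi_f(t|x)=A_i(t,x)(1+o_{\mathbb P}(\theta))$, at each such $(t,x)$.
- **(c)** The two mixture laws of $3n$ innovations are at total variation distance at most $1/4+o(1)$.

These properties imply the theorem. Choose $t(x)\in[y/K,Ky]$ with $A_0(t(x),x)=p_n(1-c_1\theta/3)$. By (a), $A_1(t(x),x)\ge p_n(1+c_1\theta/3)$. By (b) and Proposition 3.1, with prior probability tending to one,
$$Q_f(p_n|x)\le t(x)-c\theta y\ \text{ under }\Pi_0,\qquad Q_f(p_n|x)\ge t(x)+c\theta y\ \text{ under }\Pi_1 .$$
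The density of $Z_n$ is bounded uniformly in $f$. By Fubini's theorem, these inequalities also hold at $x=Z_n$, together with $|q_n|\le Cy$, with probability at least $0.99-o(1)$.

Since $P$ is known, $\mu_n$ and $Z_n$ are observed. Consider the test that chooses $\Pi_1$ when $\|Z_n\|\le R$ and $\widetilde q_n-\mu_n>t(Z_n)$. On the event just described, it is correct whenever $|\widetilde q_n/q_n-1|\le c'\theta$, for a small constant $c'$. By (c) and Step 1, its two error probabilities sum to at least $3/4-o(1)$. Hence $|\widetilde q_n/q_n-1|>c'\theta$ has probability at least $3/8-0.01-o(1)$ under one of the mixtures, as required.

It remains to construct the priors. Put $\nu=ny^{-\alpha-1}$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $c_0>0$ be a small constant. Passing to subsequences, we may treat the cases $\nu\ge1$ and $\nu<1$ separately.

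**Step 3: The case $\nu\ge1$.** Here $r_n\asymp(y^\alpha/n)^{1/2}\to0$. Take $\theta=c_0(y^\alpha/n)^{1/2}$. Let $\Pi_0$ be the point mass at $f_0$, and $\Pi_1$ the point mass at
$$\widetilde f(u)=f_0(u)\{1+\theta\chi(u/y-K-3)\}.$$
The perturbation is nonnegative. Keeping only its contribution through $\varepsilon_0$, and using the joint density bound in the proof of Proposition 3.1, gives (a). Property (b) follows from (A.9), whose error term is $O(M\theta y^{-\alpha})=o(\theta)$. The divergence between the samples is $O(n\theta^2y^{-\alpha})=O(c_0^2)$, which gives (c).

**Step 4: The case $\nu<1$.** Here $n^{s+1}p_n=y\nu^{s+1}$ and $r_n\asymp(y\nu^{s+1})^{-1/2}$. Define $\theta$ and $\rho$ by
$$\theta=\rho^{s+1}=c_0\min\{1,(y\nu^{s+1})^{-1/2}\}\ge c_0y^{-1/2}.$$
We have $\sum_{i=0}^s\pi_iv_i=0$ with $\pi_0=1$. Every $\pi_i$ is nonzero, because any $s$ of the $v_a$ are linearly independent.

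For a large constant $w$, set
$$\chi_{i,b}(u)=\chi\big((u-\pi_it_b)/w\big),\qquad0\le i\le s,\quad1\le b\le B .$$
The integers $t_b\in[(K+1)y,(K+2)y]$ are chosen so that the sets $\mathcal S_b=\bigcup_i\operatorname{supp}\chi_{i,b}$ are disjoint. Each choice excludes a bounded number of others, so we can take $B\asymp y$. For signs $\xi_{i,b}=\pm1$, put
$$\widetilde f_\xi=f_0\Big(1+\rho\sum_{i,b}\xi_{i,b}\chi_{i,b}\Big).$$
For small $c_0$, the normalized densities belong to $\mathcal C(\alpha,H)$. Under $\Pi_0$ the signs are independent and uniform. Under $\Pi_1$ they are uniform subject to $\prod_{i=0}^s\xi_{i,b}=1$ for every $b$.

*Proof of (a).* The quantity $g_M^{\widetilde f_\xi}(t,x)$ is a polynomial in $\xi$ with nonnegative coefficients. Each monomial has mean $0$ or $1$ under either prior, and its mean under $\Pi_1$ is at least its mean under $\Pi_0$.

The monomial $\prod_i\xi_{i,b}$ has means $1$ and $0$ respectively. Its coefficient includes the term in which $\varepsilon_i$ carries the factor $\rho\chi_{i,b}$ for $0\le i\le s$, and all other variables have density $f_0$. In (A.2), restrict this term to $|\varepsilon_0-t_b|\le1$ and $\sum_{a>s}|\varepsilon_a|\|v_a\|\le C$. Then $e_i=\pi_it_b+O(1)$, so all the $\chi_{i,b}$ equal $1$ if $w$ is large. The term is therefore at least $c\theta y^{-\kappa-1}$. Summing over $b$ and using (A.4) gives (a).

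*Proof of (b).* Changing the signs of one group $b$ changes $\widetilde f_\xi$ by $O(\rho y^{-\alpha-1})$ in $L^1$. Lemma A.2(ii) with $|S|=1$, summed over $J$, bounds the density of $Z^M$ on $\{\varepsilon_0>t\}$, given any one innovation, by $CM^Cy^{-s(\alpha+1)}$. Replacing one factor at a time, we see that $g_M^{\widetilde f_\xi}(t,x)$ changes by at most $C\rho M^Cy^{-\kappa-1}$.

The groups are independent under both priors. By the Efron–Stein inequality, the relative standard deviation of $g_M^{\widetilde f_\xi}(t,x)$ is at most
$$C\rho M^Cy^{-1/2}\le C\theta M^Cy^{-1/(2s+2)}=o(\theta).$$
The error in (A.9) is $O(My^{-\alpha})=o(\theta)$ as well. This proves (b).

*Proof of (c).* A Poisson process with intensity $6n\widetilde f_\xi$ has at least $3n$ points with probability tending to one. Given their number, the points are i.i.d. with the normalized density. It suffices to compare the two mixtures of Poisson laws. These agree outside $\bigcup_b\mathcal S_b$ and factorize over the $\mathcal S_b$.

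Fix $b$, and let $\xi$ now denote its $s+1$ signs. Let $\ell_\xi$ be the likelihood ratio on $\mathcal S_b$ with respect to the Poisson law of intensity $6nf_0$, and let $\mathbb E_0$ be expectation under that law. The Poisson exponential formula gives
$$\mathbb E_0[\ell_\xi\ell_{\xi'}]=e^{\langle\xi,\Gamma\xi'\rangle},\qquad\Gamma_{ij}=6n\rho^2\!\int f_0\chi_{i,b}\chi_{j,b}=O(\rho^2\nu).$$

Let $\ell^0,\ell^1$ be the two mixture likelihood ratios. Then $\ell^1-\ell^0$ is the uniform average of $(\prod_i\xi_i)\ell_\xi$. Averaging over independent uniform $\xi,\xi'$,
$$\mathbb E_0(\ell^1-\ell^0)^2=\mathbb E_{\xi,\xi'}\Big[\prod_{i=0}^s\xi_i\xi_i'\ e^{\langle\xi,\Gamma\xi'\rangle}\Big]\le C(\rho^2\nu)^{s+1},$$
because the terms of degree at most $s$ in the exponential series have zero average. Also,
$$\ell^0\ge2^{-s-1}\ell_{(1,\dots,1)}\ge2^{-s-1}e^{-C\rho\nu}\ge c .$$
The chi-square divergence for one group is thus at most $C\theta^2\nu^{s+1}$. For all groups together it is at most
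$$\exp(Cy\theta^2\nu^{s+1})-1\le e^{Cc_0^2}-1 .$$
Taking $c_0$ small proves (c). ∎

### A.4 Proof of Proposition 3.2

Write $\Delta_{\mathbf a}=\det(\lambda_i^{a_j})$. Up to sign, $\Delta_{\mathbf a}$ is the product of the Vandermonde determinant and a Schur polynomial. The latter is homogeneous, has nonnegative integer coefficients, and contains the monomial $\prod_i\lambda_i^{a_{s+1-i}-(s-i)}$ (Macdonald, 1995, Chapter I). For real roots of the same sign, ordered by decreasing modulus, this gives $|\Delta_{\mathbf a}|\ge c\,m(\mathbf a)$.

For the second claim, fix the number of conjugate pairs. Parametrize the $\lambda_i$ by their real and imaginary parts, that is, by a point of $[-1,1]^s$. If $a_s=N\ge1$, then $\Delta_{\mathbf a}$ is a polynomial of degree at most $sN$ in these coordinates.

Let $h$ be any polynomial of degree at most $sN$. On each line parallel to the $k$th axis, either $h$ vanishes identically, or $|\partial_kh|\le(sN/\eta)|h|$ at all points farther than $\eta$ from its complex zeros. This inequality therefore holds outside a subset of the cube of measure at most $CN\eta$.

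Take $\eta=N^{-s-3}$, and apply this to $\Delta_{\mathbf a}$ and to its derivatives of order less than $s^2$. Outside a set of measure $CN^{-s-2}$, all derivatives of order at most $s^2$ are bounded by $CN^C|\Delta_{\mathbf a}|$.

For a permutation $\sigma$, the operator
$$\prod_{i=1}^s\prod_{j\ne\sigma(i)}\Big(\lambda_i\frac{\partial}{\partial\lambda_i}-a_j\Big)$$
maps $\Delta_{\mathbf a}$ to a nonzero integer multiple of $\prod_i\lambda_i^{a_{\sigma(i)}}$. Here Wirtinger derivatives are used for conjugate pairs. The operator has order at most $s^2$, and its coefficients are bounded by $CN^C$ on the cube. Hence $m(\mathbf a)\le CN^C|\Delta_{\mathbf a}|$ outside the exceptional set.

There are at most $N^{s-1}$ tuples with $a_s=N$. By the Borel–Cantelli lemma, almost every point satisfies this inequality for all but finitely many $\mathbf a$. Almost every point also has $\Delta_{\mathbf a}\ne0$ for all $\mathbf a$, so $\mathcal D$ holds almost everywhere. Finally, the coefficients of $P$ are smooth functions of its $d$ roots, and smooth maps between open subsets of $\mathbb R^d$ send null sets to null sets. ∎
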